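# Room to Think: Linear Weisfeiler-Leman Heuristics with a Scratchpad Capture Polynomial-Time Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear models over Weisfeiler-Leman (WL) features are effective learned heuristics, yet these features confuse states that a planner must tell apart. We show that search can make up for this. A *scratchpad* extends a STRIPS domain with new predicates whose propositions may be added and deleted freely. It leaves objects, initial states and goals unchanged. We prove that a domain has a polynomial-time planner if and only if, after adding a scratchpad and making each action log its application, one linear heuristic over two WL iterations solves every task by greedy descent under all tie-breaking. The features use set hashing, and nullary predicates and constants are assumed to be compiled away. We obtain a similar characterisation of polynomially bounded heuristic values. We also show that the scratchpad, the second iteration, set hashing and logging are each needed in general, and that the weights can be learned from a number of demonstrated corrections independent of task size. The results concern expressivity, and the polynomial overheads are large.

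## 1 Introduction

Chen, Trevizan, and Thiébaux (2024) introduced WL-GOOSE, which counts WL colours in a graph representation of a state and passes the counts to a classical regression model. With greedy best-first search (GBFS), its linear models outperformed graph neural networks (GNNs) and $h^{\mathrm{FF}}$ in total coverage. The same work proved that none of the feature generators it considered can represent $h^*$ on all domains, and raised the question of what more expressive features would require.

Related limits appear for general policies on benchmark domains (Drexler et al. 2024). Higher-order features do not remove them: every fixed WL dimension confuses reachable states with different goal distances (Khandelwal and Sheth 2026). On the positive side, potential heuristics solve several particular domains without backtracking (Seipp et al. 2016; Francès et al. 2019). Policies with registers solve many more (Bonet, Drexler, and Geffner 2024). Drexler et al. (2026) give complexity upper bounds for such policies and leave a converse open. To our knowledge, no class of WL heuristics has been shown to cover all tractable domains.

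In this paper, we show that stronger features are unnecessary if the search has somewhere to write. We add predicates that have nothing to do with the task, together with actions that set or clear one of their propositions. These actions have no preconditions, so all control lies in the weights of the heuristic. For STRIPS domains without nullary predicates or constants, and WL features with set hashing (Chen 2025), we prove the following.

1. Greedy descent on a linear two-iteration heuristic reproduces any polynomial-time planner whose actions are recognisable from their local effects. Logging ensures this condition in every domain, which gives an exact characterisation of tractable domains (Thm. 4.3, Cor. 4.4).
2. Descent on the scratchpad alone computes exactly the polynomially bounded, polynomial-time heuristics that ignore object names, up to an offset depending only on the number of objects (Thm. 4.5).
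3. The first result fails without a scratchpad, with one iteration, with finitely many multiset colours, or without the condition on actions (Sec. 5).

The closest results come from machine learning. Intermediate tokens let transformers capture polynomial time (Merrill and Sabharwal 2024) and make linear next-token predictors universal (Malach 2024), which motivated our scratchpad. Random node initialisation makes GNNs universal on graphs of bounded size (Abboud et al. 2021). Rosenbluth and Grohe (2025) remove the size bound on connected graphs using recurrent GNNs, with unboundedly many rounds and node values of growing precision. Energy descent in Hopfield networks simulates computation with one network per input size (Orponen 1996). Our setting has two rounds, one finite weight vector for all sizes, no randomness, and no given order on the objects. Moreover, the same linear function must both select every step and decrease at every step.

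## 2 Background and Notation

**Planning.** A lifted STRIPS task is a tuple $\Pi=\langle\mathcal P,\mathcal O,\mathcal A,s_0,G\rangle$ of predicates, objects, action schemas, an initial state and a goal. States are sets of ground propositions. An action $a$ with $\mathrm{pre}(a)\subseteq s$ yields the successor $a(s)=(s\setminus\mathrm{del}(a))\cup\mathrm{add}(a)$, and $s$ is a goal state if $G\subseteq s$. A *domain* $\mathcal D$ is a set of tasks with common $\mathcal P$ and $\mathcal A$.

Throughout, tasks have $n=|\mathcal O|\ge2$ objects, predicates and schemas have between $1$ and $\alpha$ parameters, and schemas mention no constants. Dummy objects and static unary predicates bring any STRIPS domain into this form without changing its state spaces.

Algorithms are deterministic single-tape Turing machines. Given an order on $\mathcal O$, the input has one cell for each tuple in $\mathcal O^\alpha$, in lexicographic order. The cell of $(o_1,\dots,o_\alpha)$ records, for every $m$-ary predicate $P$, whether $P(o_1,\dots,o_m)$ is in $s_0$ and whether it is in $G$. A machine *emits* $a(o_1,\dots,o_m)$ by entering a state designated for $a$ on an input cell whose tuple begins with $o_1,\dots,o_m$. A *planner* for $\mathcal D$ emits a plan and halts, for every task in $\mathcal D$ and every order. Other standard conventions are polynomially equivalent.

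**WL features.** The instance learning graph (ILG) of a state $s$ has nodes $\mathcal O\cup s\cup G$ (Chen, Trevizan, and Thiébaux 2024). All objects have the same initial colour $c^0$. The initial colour of a proposition gives its predicate and its membership in $s$ and in $G$. An edge labelled $i$ joins each proposition to its $i$-th argument, with parallel edges for repeated arguments. Colours are refined by

$$c^{j}(v)=\bigl(c^{j-1}(v),\ \{(c^{j-1}(u),i)\mid u\text{ is joined to }v\text{ by an edge labelled }i\}\bigr).$$

Unless stated otherwise, the braces denote a set. This *set hash* performed better overall than the original multiset hash in the study of Chen (2025). For fixed predicates, it allows only finitely many colours per iteration.

A *linear WL heuristic with $L$ iterations* is a function $h(s)=\sum_{j=0}^L\sum_v w(c^j(v))$ with integer weights $w$. Equivalently, $h(s)=w\cdot\varphi(s)$, where $\varphi(s)$ is the colour histogram.

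**Greedy search.** A *greedy path* starts at $s_0$ and repeatedly moves to a successor of least $h$-value. We call $h$ *search-free* on a task if every greedy path reaches a goal state and $h$ strictly decreases until then. In that case each best successor is better than all states generated by earlier expansions. Hence GBFS with eager evaluation expands only one greedy path, however it breaks ties.

## 3 Scratchpads for Planning

**Definition 3.1.** A *scratchpad* is a finite set $\mathcal Q$ of new predicates. Its *arity* is their largest arity. The domain $\mathcal D^{\mathcal Q}$ has, for every $Q\in\mathcal Q$, two additional schemas without preconditions. One adds $Q(\bar x)$ and the other deletes it. Objects, initial states, goals and the original schemas are unchanged.

Removing the scratch actions from a plan leaves a plan for the original task. To select an original action, our heuristics will inspect only propositions over its arguments. This motivates the next definition.

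**Definition 3.2.** An action $a$ applicable in $s$ is *legible* in $s$ if $a(s)$ is the only successor of $s$ that agrees with $a(s)$ on all propositions whose arguments are among those of $a$. A planner is legible if each action it emits is legible where it is applied.

For example, all Blocksworld actions are legible in valid states. In general, let $\mathcal D_{\log}$ be obtained by giving each schema $a(\bar x)$ a new add effect $\mathrm{log}_a(\bar x)$, and adding a schema that deletes $\mathrm{log}_a(\bar x)$. Any planner for $\mathcal D$ becomes a legible planner for $\mathcal D_{\log}$ if it deletes each log immediately. Indeed, each step is then the only action making its particular change to a log.

We connect planners to heuristics through a small programming language.

**Definition 3.3.** A *program of width $\delta\ge1$* has registers $x_0,\dots,x_\delta$ holding objects, and a scratchpad of *work predicates* of arity at most $\delta$. Register $x_0$ holds an arbitrary fixed object. A program is a sequence of statements of the following forms.

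- **achieve** $\Gamma$, where $\Gamma$ is a set of literals over the registers. If $\Gamma$ holds, nothing happens. Otherwise the program moves to the unique successor state satisfying $\Gamma$.
- **if** $\lambda$ **then** $B$ **else** $B'$, where the literal $\lambda$ tests membership of a proposition in the state or in the goal.
- **for** $x_i$ **do** $B$, which runs $B$ once for each object, in an arbitrary order. A loop at nesting depth $i\le\delta$ uses $x_i$, which is read only inside that loop.
- **return**, which stops the program. Inside $m$ loops, it outputs the number of remaining iterations $\sum_{i=1}^m p_in^{m-i}$, where $p_i$ objects have yet to be visited by the loop on $x_i$.

A program is *well defined* on a task if, in every execution, the unique successors required by **achieve** exist.

Achieving a single work literal is always well defined. For example, the following program builds a linear order $\le$ on the objects:

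> **for** $x_1$ **do** [ **for** $x_2$ **do** ( **if** $\neg\mathrm{Seen}(x_2)$ **then achieve** $\{x_1\le x_2\}$ ); **achieve** $\{\mathrm{Seen}(x_1)\}$ ].

An omitted branch stands for **achieve** $\emptyset$.

## 4 Theoretical Results

In this section, we compile programs into linear WL heuristics and then derive both characterisations of polynomial time.

For a scratch predicate $Q$, an object has the *entry* $(Q,i)$ if it is the $i$-th argument of a true $Q$-proposition. The colour $c^1$ of an object determines its entries. The colour $c^2$ of a proposition determines its initial colour and the entries of each argument. A *count* is the number of objects satisfying a fixed Boolean condition on entries. Every count, including $n$, is therefore a linear WL heuristic.

Our first lemma obtains products of counts. Let $W_1,\dots,W_r$ be scratch predicates of arities $1,\dots,r$, and let $|W|$ be the number of their true propositions. We say that $W$ is *full* if all of these propositions are true.

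**Lemma 4.1** (A full scratchpad turns a linear model into a polynomial one). *Let $\gamma$ be a count and $\Psi$ an integer polynomial in counts of degree less than $r$. Suppose none of these counts mentions an entry of a $W_j$. There are a constant $K\ge2$ and a linear WL heuristic $g$ with two iterations such that:*

1. *$g=-K|W|$ whenever $\gamma=0$;*
2. *$g=-K|W|+\gamma\Psi$ whenever $W$ is full;*
3. *deleting a true $W_j$-proposition strictly increases $g$.*

*Proof.* Expand $\gamma\Psi$ into monomials $a\,u_1\cdots u_j$, where the $u_i$ are counts and $u_1=\gamma$. Let $K=2+\sum|a|$. Give $W_j(o_1,\dots,o_j)$ weight $-K$, plus the coefficient of each degree-$j$ monomial for which every $o_i$ is counted by $u_i$. This weight depends only on the proposition's colour $c^2$. All other weights are zero.

If $\gamma=0$, no coefficient is added. If $W$ is full, each coefficient is added $u_1\cdots u_j$ times. Finally, all these weights are negative, and deleting a $W_j$-proposition changes no other node's weight. ∎

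The next theorem is the main construction. A proposition called a *head* stores the current instruction and the registers. It advances through an intermediate state with two heads, in the spirit of intermediate states used to control steepest ascent (Kaznatcheev and van Marle 2024). A polynomial ranking function pays for each step. Since scratch actions are unrestricted, the difficulty is to ensure that the search cannot lower this function without doing the computation.

**Theorem 4.2** (Greedy descent executes programs). *For every program of width $\delta$ there are a scratchpad of arity $2\delta+4$ containing its work predicates, a linear WL heuristic $h$ with two iterations, and a polynomial $q$ with the following property.*

*On every task where the program is well defined, every greedy path begins with a strictly decreasing segment whose changes to domain and work propositions are those of a complete execution. If that execution returns $y$, the segment ends in a state of value $y-q(n)$ with no better successor.*

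*Proof.* **[Flowchart]** For each $i\in\{1,\dots,\delta\}$, add unary scratch predicates $Y_i,Y_i'$. The *$i$-mark* of an object is $0$ if neither holds of it, $1$ if both hold, and undefined otherwise.

We translate the program into a directed graph whose nodes we call *labels*. Each label $\ell$ has a set of literals $\Gamma_\ell$, which is empty unless specified.

- **achieve** $\Gamma$ becomes an *active* label with literals $\Gamma$, followed by an ordinary label. No other labels are active.
- A conditional becomes a fork label with edges to two test labels, with literals $\{\lambda\}$ and $\{\neg\lambda\}$. These lead through the respective branches to a join label.
- **return** becomes one label, which receives no outgoing edge.
- **for** $x_i$ **do** $B$ becomes $\mathrm{sweep}_i(1,B)$ followed by $\mathrm{sweep}_i(0,\textbf{achieve }\emptyset)$.

Here $\mathrm{sweep}_i(b,B)$ is the chain

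$$\textit{pick}\ \to\ B\ \to\ Y_i(x_i):=b\ \to\ Y_i'(x_i):=b\ \to\ \textit{close}\ \to\ \textit{exit},$$

with a *back edge* from *close* to *pick*. The two assignments are **achieve** statements. The labels from *pick* to *close* are *inside* the sweep. Edges into *pick* release $x_i$ and keep the other registers. All other edges keep every register.

Join consecutive statements by edges and prepend a start label $\ell_0$. There are no self-loops or cycles of length two. List the $\Lambda$ labels in textual order, so that all edges except back edges go forward. Number them in reverse, from $\nu(\ell_0)=\Lambda$ down to $1$.

Each label has *requirements*:

- At every label, for every $i$, all objects other than $x_i$ have a defined $i$-mark.
- At the *pick* of $\mathrm{sweep}_i(b,B)$, the object $x_i$ has $i$-mark $1-b$.
- At its *close*, the object $x_i$ has $i$-mark $b$.
- At its *exit*, all objects have $i$-mark $b$.

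**[Legal states]** For each label $\ell$, add a scratch predicate $R_\ell$ with positions $0,\dots,\delta$. A true proposition $R_\ell(\bar o)$ is a *head*, and $\bar o$ gives its register values. A state is *legal* if every head meets its label's requirements and either

- there is exactly one head, or
- there are exactly two heads, their labels form an edge $\ell\to\ell'$, and they agree on the registers kept by that edge.

In the second case we call the heads *old* and *new*, respectively.

Let $f_{\ell,i}$ count the objects with entry $(R_\ell,i)$. Put $f_\ell=f_{\ell,0}$ and $F=\sum_\ell f_\ell$. Let $e_\ell$ count the objects violating a requirement of $\ell$, where "is $x_i$" is read as "has entry $(R_\ell,i)$". For an edge $\ell\to\ell'$, let $d_{\ell\ell'}$ count the objects that have $(R_\ell,i)$ but not $(R_{\ell'},i)$ for some kept register $i$. Define

$$Z=\sum_{\ell,i}f_{\ell,i}(f_{\ell,i}-1)+(F-1)(F-2)+\sum_{\substack{\ell\ne\ell'\\ \text{nonadjacent}}}f_\ell f_{\ell'}+\sum_{\ell\to\ell'}f_{\ell'}d_{\ell\ell'}+\sum_\ell f_\ell e_\ell .$$

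Every term is a nonnegative integer. The first sum vanishes exactly when each label has at most one head. Given this, the remaining terms express the definition of legality. Thus $Z=0$ in legal states and $Z\ge1$ in all others.

**[Ranks]** Suppose $\ell$ is inside $m$ sweeps, with *pick* labels $\pi_1,\dots,\pi_m$ and target marks $b_1,\dots,b_m$, outermost first. Let $p_i$ count the objects that have $i$-mark $1-b_i$ and lack the entry $(R_\ell,i)$. Let $U_\ell$ be the number whose $2\delta+1$ digits in base $\beta=n+\Lambda$, most significant first, are

$$\nu(\pi_1),\ p_1,\ \dots,\ \nu(\pi_m),\ p_m,\ \nu(\ell),\ 0,\dots,0 .$$

This is a polynomial in counts of degree at most $2\delta$, and $1\le U_\ell<\beta^{2\delta+1}$. It has two properties.

(R1) *In a legal state with two heads $\ell\to\ell'$, we have $U_\ell\ge U_{\ell'}+1$.*

On a forward edge, the sweeps containing both labels use kept registers and contribute equal digits. The next digit is at least $\nu(\ell)$ for the old head, and equals $\nu(\ell')<\nu(\ell)$ for the new head. On the back edge of $\mathrm{sweep}_i(b,B)$, all digits before $p_i$ agree. The old $x_i$ has mark $b$ and the new $x_i$ has mark $1-b$, so $p_i$ is smaller by one for the new head.

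(R2) *If a legal state and a legal successor have the same heads, the digits of these heads are unchanged.*

The digit $p_i$ depends on the $i$-marks of objects other than $x_i$. A single action that changes such a mark makes it undefined, which violates legality.

**[Literals]** Let $\lambda\in\Gamma_\ell$ concern $P(x_{i_1},\dots,x_{i_t})$. Let $m_{\ell,\lambda}$ be the number of propositions $P(o_1,\dots,o_t)$ in the state such that each $o_j$ has entry $(R_\ell,i_j)$. For a goal test, count such propositions in $G$ instead. Put $v_{\ell,\lambda}=f_\ell-m_{\ell,\lambda}$ if $\lambda$ is positive, and $v_{\ell,\lambda}=m_{\ell,\lambda}$ otherwise. Then

$$\varepsilon=2\sum_\ell\sum_{\lambda\in\Gamma_\ell}v_{\ell,\lambda}-f_{\ell_0}$$

is a linear WL heuristic with two iterations.

If each label has at most one head, the double sum is the number of false literals at the heads. If each label has at most two heads, then $f_\ell\le2$ and $m_{\ell,\lambda}\le2^t$. We can therefore fix an integer $M\ge2$, independent of the task, such that $|\varepsilon|\le M$ in all such states and $2|\Gamma_\ell|\le M$ for all $\ell$. Every state examined below has at most two heads per label.

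**[The heuristic]** Put $C=4M+2$ and $N=2C\beta^{2\delta+1}$. Let $\sigma_\ell=1$ for active labels and $\sigma_\ell=M+1$ otherwise. Let $T_\ell=CU_\ell$, except that at a return label $T_\ell=\sum_{i=1}^mp_in^{m-i}$. In both cases $0\le T_\ell\le CU_\ell$. Define

$$V=(F-2)^2\sum_\ell f_\ell T_\ell+\sum_{\ell\to\ell'}f_\ell f_{\ell'}(T_\ell-\sigma_\ell).$$

Return labels have no outgoing edges, so $V\ge0$ in every state. In a legal state, $V=T_\ell$ for one head $\ell$, and $V=T_\ell-\sigma_\ell$ for two heads $\ell\to\ell'$. Hence $V\le N/2$ in legal states. By (R1), a legal state with two heads $\ell\to\ell'$ satisfies

$$V\ \ge\ T_{\ell'}+3M+1. \tag{1}$$

Note also that $T_\ell$ is unaffected by heads with other labels.

Add a unary scratch predicate $\mathrm{On}$. Let $\gamma$ count the objects that satisfy $\mathrm{On}$ and have an entry $(R_\ell,0)$ for some $\ell$. The polynomial $\Psi=V+N(Z-1)$ has degree at most $2\delta+3$. Apply Lemma 4.1 with $r=2\delta+4$ and set

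$$h=g+\varepsilon,\qquad h_0=-K\sum_{j=1}^rn^j .$$

Call a state *regular* if it is legal, $W$ is full, and $\mathrm{On}$ holds of exactly the object $x_0$. In a regular state,

$$h=h_0-N+V+\varepsilon\ \le\ h_0-N/2+M\ <\ h_0-M. \tag{2}$$

**[Starting]** Suppose the only true scratch propositions belong to $W$. Then $\gamma=0$ in this state and in all its successors. Adding a missing $W$-proposition changes $h$ by $-K\le-2$. Adding a head labelled $\ell_0$ changes it by $-1$. No other action decreases it. Thus every greedy path first fills $W$ and then adds a head labelled $\ell_0$, reaching value $h_0-1$.

Now adding $\mathrm{On}(x_0)$ gives a regular state. Every other successor has $\gamma=0$ and value at least $h_0-M$. By (2), the path descends to the regular state.

**[Excluding illegal moves]** Consider a successor of a regular state. Deleting a $W$-proposition increases $h$. Otherwise $W$ stays full, and $\gamma\le1$ because a second counted object would need two new propositions. If $\gamma=0$ or $Z\ge1$, then $\gamma\Psi\ge0$ and $h\ge h_0-M$, which is an increase by (2).

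It therefore suffices to compare legal successors with full $W$ and $\gamma=1$. On these, $h$ differs from $V+\varepsilon$ by a constant.

**[Two heads]** Deleting the old head lowers $V$ by at least $3M+1$, by (1). Deleting the new head raises $V$. Every other legal successor has the same heads and, by (R2), the same $V$. Since $\varepsilon$ varies by at most $2M$, deleting the old head is improving and is the unique best move.

**[One head]** Let the head have label $\ell$ and $v$ false literals. There are three kinds of legal successors.

(a) The head is unchanged and now has $v'$ false literals. By (R2), $h$ changes by $2(v'-v)$.

(b) A head with $v'$ false literals is added at a label $\ell'$ with $\ell\to\ell'$. Then $h$ changes by $2v'-\sigma_\ell$.

(c) A head is added at a predecessor of $\ell$. By (1), $h$ increases by at least $M+1$.

Suppose $\ell$ is active and $v>0$. The successor prescribed by **achieve** is legal, since it changes only domain propositions, a work proposition, or the $i$-mark of $x_i$. It changes $h$ by $-2v\le-2$. By uniqueness, every other successor of kind (a) is worse, while kind (b) gives only $-1$. So the path performs the prescribed move.

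Suppose $v=0$. Then kinds (a) and (c) do not improve $h$, and every move of kind (b) does. Indeed, an active label is followed by a label without literals, and otherwise $2v'\le M<\sigma_\ell$. The path therefore adds a legal next head with as few false literals as possible, provided there is one. At a fork, this selects the true branch. In particular, a non-active label is never reached with a false literal, so these two cases are exhaustive.

All chosen moves preserve regularity. It remains to check that legal next heads exist and implement the loops. Inductively, all $i$-marks are $0$ when a loop on $x_i$ begins. In $\mathrm{sweep}_i(b,B)$, the label *pick* accepts exactly the objects marked $1-b$. The body changes neither $x_i$ nor any $i$-mark, and the two assignments then give $x_i$ mark $b$. From *close*, a move to *pick* is legal exactly when an object marked $1-b$ remains, and a move to *exit* is legal exactly when none remains. The only possibly undefined $i$-mark is that of $x_i$ between the two assignments, so all other edges can be taken.

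Thus the first sweep runs the body once per object, and the second restores all $i$-marks to $0$. The path carries out an execution while strictly decreasing $h$. At a return label with output $y$, there is no move of kind (b), so no successor is better. The value there is $h_0-N+y$, and we take $q=N-h_0$. ∎

We now simulate planners. The representation of a tape by relations is that of Immerman (1986) and Vardi (1982). Obtaining the required order from arbitrary choices follows Abiteboul and Vianu (1991).

**Theorem 4.3** (Scratchpad arity corresponds to the exponent of running time). *There is an absolute constant $c$ such that the following hold for every domain $\mathcal D$ and all integers $k,r\ge\alpha$.*

1. *If $\mathcal D$ has a legible planner running in time $O(n^k)$, then some scratchpad $\mathcal Q$ of arity at most $ck$ admits a linear WL heuristic with two iterations that is search-free on all of $\mathcal D^{\mathcal Q}$. Every greedy path reaches the goal in $O(n^{ck})$ steps. Until then, it visits the same original states as the planner's plan for some order on the objects.*
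2. *If a linear WL heuristic with any number of iterations is search-free on all of $\mathcal D^{\mathcal Q}$, where $\mathcal Q$ has arity at most $r$, then $\mathcal D$ has a planner running in time $O(n^{cr})$.*

*Proof.* **[1]** First build a linear order as in Sec. 3. This also gives an equality test. A program can evaluate a first-order formula using one loop per quantifier, with intermediate truth values stored in unary work predicates on $x_0$. With $k$ further loops it can assign a first-order definable relation to a $k$-ary work predicate. Temporary copies allow simultaneous assignments.

Suppose the planner takes fewer than $Jn^k$ steps. Index its tape cells by pairs $(j,\bar z)$ with $0\le j<J$ and $\bar z\in\mathcal O^k$. Use one $k$-ary work predicate for each $j$ and each possible cell content, where the content of the scanned cell includes the machine's state. The input cell of $\bar o$ has $j=0$, with $\bar z$ obtained by padding $\bar o$ on the left with the least object.

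The initial configuration is first-order definable from $s_0$, $G$ and the order. The next content of a cell depends only on that cell and its two neighbours, which are definable with $O(k)$ quantifiers. Hence $J$ consecutive nests of $k$ loops simulate the whole run, with halting configurations left unchanged.

After each simulated step, loop over the argument tuples $\bar o$ of each schema $a$, and test whether $a(\bar o)$ has just been emitted. If so, use finitely many conditionals to determine the equalities within $\bar o$ and the truth values of all domain propositions over $\bar o$. These determine their truth values after $a(\bar o)$. Let $\Gamma$ list the latter, and execute **achieve** $\Gamma$.

If the action leaves the state unchanged, then $\Gamma$ already holds. Otherwise $\Gamma$ is false, because the action changes only propositions over $\bar o$. No scratch action makes it true, and by legibility exactly one successor satisfies it. The program is therefore well defined and executes the plan.

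Its width is at most an absolute constant times $k$, so Thm. 4.2 supplies the heuristic. The ILG has $O(n^{ck})$ nodes, and hence $|h|=O(n^{ck})$. This bounds the length of any strictly decreasing sequence of its integer values.

**[2]** Here $|h|=O(n^r)$, so a greedy path reaches the goal in $O(n^r)$ steps. Each state has $O(n^r)$ successors, whose ILGs have size $O(n^r)$. Compute one greedy path and emit its original actions. The number of WL iterations affects only the constant factor. ∎

**Corollary 4.4** (Linear WL heuristics with a scratchpad capture tractable planning). *A domain $\mathcal D$ has a polynomial-time planner if and only if, for some scratchpad $\mathcal Q$, a linear WL heuristic with two iterations is search-free on all of $(\mathcal D_{\log})^{\mathcal Q}$. If $\mathcal D$ has a polynomial-time optimal planner, the heuristic can be chosen so that the original actions in the plan found by GBFS form an optimal plan.*

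*Proof.* Apply Thm. 4.3 to $\mathcal D_{\log}$, using the legible planner of Sec. 3. The logs identify the actions, so GBFS follows the planner's actions up to the first goal state. Conversely, a plan for $\mathcal D_{\log}$ becomes a plan for $\mathcal D$ when the log deletions are removed. ∎

The scratchpad can also be kept inside the heuristic evaluation, where neither logs nor legibility are needed. A *scratch descent* starts with an empty scratchpad and moves to a best successor under scratch actions for as long as this strictly lowers $h$. As usual, we regard the state being evaluated as the initial state of a task.

**Theorem 4.5** (Scratch descent computes exactly the polynomially bounded polynomial-time heuristics). *For $H:\mathcal D\to\mathbb N$, the following are equivalent.*

1. *$H$ is polynomially bounded in $n$, and a polynomial-time algorithm computes it under every order on the objects.*
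2. *There are a scratchpad, a linear WL heuristic with two iterations, and a polynomial $q$ such that every scratch descent on every $\Pi\in\mathcal D$ ends at value $H(\Pi)-q(n)$.*

*Proof.* **[⇒]** Since $n\ge2$, there are $k\ge\alpha$ and a machine that halts in fewer than $n^k$ steps on cell number $H(\Pi)$, counting from zero. Simulate it as in Thm. 4.3, and store the scanned cell in a $k$-ary pointer predicate. Then run $k$ nested loops whose body returns if the pointer is at the last tuple, and otherwise advances the pointer by one.

The return occurs in iteration $n^k-H(\Pi)$, so its output is $H(\Pi)$. Apply Thm. 4.2. The program changes only work predicates, so until it returns all best moves are scratch moves. Forbidding the original actions therefore does not change the descent.

**[⇐]** The heuristic is integer-valued, polynomially bounded and independent of object names. A scratch descent can thus be carried out in polynomial time under any order. Add $q(n)$ to its final value. ∎

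The offset is the same for all states of a task and does not affect their ranking. A polynomial exceeding all finite values can stand for $\infty$. The theorem then covers $h^*$ whenever it is computable in polynomial time and its finite values are polynomially bounded integers. This includes the counterexamples of Chen, Trevizan, and Thiébaux (2024).

## 5 Discussion

### Is the scratchpad needed?

Yes. We adapt the counterexample of Chen, Trevizan, and Thiébaux (2024). Let $\mathrm{choose}(x,z)$ require $\mathrm{item}(x)$ and $\mathrm{ready}(z)$, add $\mathrm{chosen}(x)$, and delete $\mathrm{ready}(z)$. Let $\mathrm{finish}(x,y,z)$ require $\mathrm{chosen}(x)$, $\mathrm{link}(x,y)$ and $E(y,y)$, and add $\mathrm{done}(z)$.

Take one ready object $z$, the goal $\mathrm{done}(z)$, and two items, each linked to its own pair of objects. The relation $E$ consists of two loops on one pair and a directed 2-cycle on the other. The task has a legible two-step plan. Its two initial choices have equal WL histograms at every iteration, but one is a dead end.

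### Would one iteration or the original hash suffice?

WL-GOOSE originally uses the multiset hash and ignores colours outside a finite set collected during training. Our heuristics are linear in multiset features too, but they share each weight among a possibly infinite set of colours. This difference matters.

**Proposition 5.1** (Neither one iteration nor finitely many multiset colours suffice). *There is a domain with a legible polynomial-time planner such that, for every scratchpad, no heuristic of either following kind is search-free on all tasks:*

1. *a function of the histograms of iterations $0$ and $1$;*
2. *a function of the frequencies of finitely many multiset colours.*

*Proof.* Use the schemas above with $\mathrm{good}(y)$ in place of $E(y,y)$. For every $n\ge5$, define two tasks with items $a_1,a_2$, initial propositions $\mathrm{ready}(z)$ and $\mathrm{good}(b_1)$, and goal $\mathrm{done}(z)$. Task $\Pi_1$ links $a_1$ to $b_1$ and $a_2$ to $b_2$. Task $\Pi_2$ exchanges these targets. In both, a further static binary predicate holds of all pairs. The two-step plans are legible.

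Pair the states of the two tasks that differ only in their links. Paired states have equal histograms at iterations $0$ and $1$. Every multiset colour at a later iteration determines the degree of some object, and all objects have degree at least $n$. For large $n$, no such colour is in the given finite set. In either case, paired states have equal heuristic values.

Until a choice is made, paired states have paired successors. A greedy path solving $\Pi_1$ must choose $a_1$. Its prefix through this choice is also greedy in $\Pi_2$, where it reaches a dead end. ∎

### Can legibility be dropped?

**Proposition 5.2** (A scratchpad cannot reveal all side effects). *There is a domain with a polynomial-time planner such that, for every scratchpad and every $L$, no function of the set-hash histograms up to iteration $L$ is search-free on all tasks.*

*Proof.* Initially, $\mathrm{ready}(z)$ holds, as do $E(a_i,b_i)$ and $E'(a_i,b_i)$ for $i\le m$. The goal is $\mathrm{ok}(a_i)$ for all $i$. There are three schemas.

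- $\mathrm{go}(z)$ requires $\mathrm{ready}(z)$ and replaces it by $\mathrm{gone}(z)$.
- $\mathrm{swap}(z,x,y,x',y')$ does the same. It also requires $E(x,y),E(x',y')$ and replaces them by $E(x,y'),E(x',y)$.
- $\mathrm{check}(z,x,y)$ requires $\mathrm{gone}(z)$, $E(x,y)$ and $E'(x,y)$, and adds $\mathrm{ok}(x)$.

Going and then checking every pair is a plan. Swapping two distinct pairs is a dead end. Hence any greedy path that reaches the goal contains a transition from some state $s$ to $s'=\mathrm{go}(z)(s)$.

There are finitely many colours at iteration $L$. For large $m$, two distinct pairs $(a_i,b_i)$ and $(a_j,b_j)$ therefore have the same pair of colours in $s'$. By induction on the iteration, swapping them preserves all colours up to $L$, with both new propositions taking the common colour of the old ones. This swap is thus also a greedy move from $s$. ∎

### Can the weights be learned?

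Let $h_u$ be a search-free heuristic from Thm. 4.3, with weights $u\in\{-\omega,\dots,\omega\}^d$. A learner proposes weights $w$. A *correction* is a pair $(s^+,s^-)$ such that:

- $s\to s^+$ is a step of an $h_u$-greedy path on its way to the goal;
- $s^-$ is either $s$ or a successor of $s$ that is not $h_u$-best;
- $h_w(s^-)\le h_w(s^+)$.

The following argument uses the cutting technique of Maass and Turán (1994).

**Proposition 5.3** (The number of corrections is independent of task size). *Given the features and $\omega$, a learner can ensure that it receives at most $d(d+1)\ln(2\omega+1)$ corrections over all tasks. Any proposal that admits no correction is search-free on the whole domain.*

*Proof.* Let $X$ be the set of vectors in $\{-\omega,\dots,\omega\}^d$ that strictly prefer $s^+$ to $s^-$ in all corrections so far. It always contains $u$. By the centrepoint theorem (Rado 1946), there is a point $w$ such that every closed halfspace containing $w$ contains at least $|X|/(d+1)$ points of $X$. These points form an intersection of convex hulls of subsets of $X$, so one is rational. Propose it, scaled to integers.

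A correction eliminates the halfspace $\{x: x\cdot(\varphi(s^+)-\varphi(s^-))\ge0\}$, which contains $w$. After $t$ corrections we have $1\le|X|\le(2\omega+1)^de^{-t/(d+1)}$, which gives the bound. If no correction exists, induction shows that every $h_w$-greedy path is $h_u$-greedy and strictly decreases $h_w$ until the goal. ∎

### Is the construction practical?

Not as it stands. The number of scratch predicates depends on the planner being simulated, and the branching factor, feature dimension and path length are large. The analysis uses exact weights. Static and irrelevant propositions must be kept in the state. The learner above needs demonstrations of scratch moves and is not claimed to be efficient. We do not show that regression on ordinary plans finds such weights.

## 6 Conclusion

We characterised the planning power of linear WL heuristics whose search may write on a scratchpad. With set hashing, two iterations and logged actions, they solve without backtracking exactly the STRIPS domains, in the normal form of Sec. 2, that have polynomial-time planners. In this setting, no other polynomial-time heuristic, including higher-order WL models and GNNs, solves more domains in polynomial time. The scratchpad arity required is governed by the exponent of the planner's running time. It remains open which benchmark domains need only unary or binary scratch predicates, and whether their use can be learned without demonstrations.
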